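# Which Classifier Does Exact Gauss-Newton Learn? Adaptive Damping Turns the Learning Rate into a Soft-Margin Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classifier selected on separable data by Exact Gauss-Newton (EGN), a mini-batch Levenberg-Marquardt method that multiplies its damping by $e^{-\gamma}=0.99$ after every successful step. The limit is governed by $C=\alpha b/(\gamma N)$, where $\alpha$ is the learning rate, $b$ the batch size and $N$ the number of samples. For linear models with $b=1$ and small $\alpha$, EGN converges in direction to a *soft-margin* support vector machine (SVM) with penalty $C$, although the loss is unregularized. Larger batches give the same limit up to an error controlled by the correlations within a batch. For smooth homogeneous networks of any depth, we prove that the late-phase iterates approach Karush-Kuhn-Tucker (KKT) points of the hard-margin problem when $C$ is large enough. With full batches the condition is $C>1$, and this threshold is sharp.

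## 1 Introduction

On separable data the cross-entropy loss has no minimizer, so the optimizer decides which classifier is learned. For linear models, gradient descent and stochastic gradient descent (SGD) select the hard-margin SVM [3, 4]. The limit does not depend on the batch size or on the learning rate, provided the latter is small enough.

Korbit, Adeoye, Bemporad and Zanon [1] proposed EGN as an alternative to these methods. It solves the damped Gauss-Newton system of each mini-batch exactly, and it adapts the damping with the ratio test of Kiros [2]. Their convergence theorem holds the damping fixed, and the adaptive rule is offered as a way to speed up training and simplify tuning.

We ask which classifier this rule produces. As the loss decays, so does its curvature. A sample whose curvature exceeds the damping receives a Newton step of nearly constant length, and a sample whose curvature is far below the damping is ignored. The damping therefore sets a target margin that grows by $\gamma$ per step, while each well-classified sample can exert only a bounded push to keep up with it. Bounded influence per sample is what distinguishes a soft margin from a hard one.

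We prove three things.

- For linear models, we identify the limit as a soft-margin SVM with penalty $C=\alpha b/(\gamma N)$. The result is exact for $b=1$ and approximate for weakly correlated batches (Theorem 5.3).
- For homogeneous networks and any batch size, we show that a large $C$ restores margin maximization in the KKT sense. For $b=N$ it suffices that $\alpha>\gamma$ (Theorem 5.5).
- We show that this threshold is sharp. We also give a well-separated dataset on which EGN with $b=1$ makes infinitely many mistakes for every learning rate in $(0,1]$ (Section 6).

## 2 Related Work

Table 1 places our results among the known ones.

**Table 1: Limits on separable data**

| Method | Model | Limit direction |
|---|---|---|
| Gradient descent, SGD [3, 4] | Linear | Hard-margin SVM |
| Gradient descent, SGD [5, 6] | Homogeneous | Hard-margin KKT points |
| Undamped natural gradient flow [7] | Linear, independent inputs | Least-squares interpolant |
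| Adam flow [8] | Homogeneous | Depends on the learning-rate schedule |
| EGN (Theorem 5.3) | Linear | Soft-margin SVM with penalty $C$ |
| EGN (Theorem 5.5) | Homogeneous | Hard-margin KKT points for large $C$ |

The closest result on second-order methods is that of Kerekes, Mészáros and Huszár [7], who treat the full-batch flow without damping. For Adam, the limit is known to depend on the schedule [8] and on batching [9]. We know of no earlier characterization for mini-batch Gauss-Newton methods, or for adaptively damped ones on deep networks.

We use several existing ideas. Panagiotakopoulos and Tsampouka [10] observed that SGD on the regularized hinge loss is a perceptron whose margin threshold grows linearly. We show that the ratio test creates such a threshold without any hinge loss or regularizer. The closed form of the single-sample Gauss-Newton step appears in [11], and the use of $|\ell'''|\le\ell''$ for the logistic loss follows Bach [12].

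Attouch and Svaiter [13] proved convergence of the Levenberg-Marquardt flow for monotone problems that have a solution, when the damping decays more slowly than $e^{-t}$. This is the continuous-time counterpart of $\alpha>\gamma$. Our network proof follows the plan of Lyu and Li [5], who derive the KKT conditions from an almost monotone normalized margin.

## 3 Preliminaries

We consider two classes; Remark 5.6 covers networks with more. The *margin* $m_i(w)$ is the logit of the correct class of sample $i$ minus the other logit. With $\sigma$ the logistic function, put

$$\ell(m)=\log(1+e^{-m}),\qquad \mathcal L_N=\frac1N\sum_i\ell(m_i),\qquad r_i=\sigma(-m_i),\qquad q_i=\sigma(m_i)\sigma(-m_i).$$

Thus $r_i=-\ell'(m_i)$ and $q_i=\ell''(m_i)$. Training proceeds in epochs of $k=N/b$ steps whose batches partition the data. The partition and its order may change arbitrarily between epochs.

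### 3.1 Linear Models

Here $m_i(w)=\langle x_i,w\rangle$, with the label absorbed in $x_i\in\mathbb R^d$. We assume that some $w$ makes all margins positive. Put $R=\max_i\|x_i\|$ and $c_i=\|x_i\|^{-2}$, and define

$$u_C=\arg\min\Big\{\tfrac12\|u\|^2+C\sum_i c_i\,(1-\langle x_i,u\rangle)_+\ :\ \langle x_i,u\rangle\ge0\ \text{ for all } i\Big\}.\tag{3.1}$$

For unit-norm data, this is the usual soft-margin SVM whenever that SVM makes no training error. Write $\theta_i=\langle x_i,u_C\rangle\ge0$. The optimality conditions are

$$u_C=Cv,\qquad v=\sum_i\beta_ic_ix_i,\qquad 
\beta_i\in\begin{cases}\{0\}&\theta_i>1,\\ [0,1]&\theta_i=1,\\ \{1\}&0<\theta_i<1,\\ [1,\infty)&\theta_i=0.\end{cases}\tag{3.2}$$

### 3.2 Homogeneous Networks

Here $m_i(sw)=s^Lm_i(w)$ for all $s>0$ and some $L\ge1$, and $\nabla m_i$ is locally Lipschitz away from the origin. Deep linear networks and squared-ReLU networks without biases are examples. Put $R=\max_i\max_{\|u\|=1}\|\nabla m_i(u)\|$. Euler's identity $\langle\nabla m_i(w),w\rangle=Lm_i(w)$ gives $m_i(w)\le R\|w\|^L/L$.

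The hard-margin problem is

$$\min\ \tfrac12\|u\|^2\quad\text{subject to}\quad m_i(u)\ge1\ \text{ for all } i.\tag{3.3}$$

A feasible $u$ is a KKT point if it is a nonnegative combination of those $\nabla m_i(u)$ with $m_i(u)=1$.

## 4 Algorithm

We study EGN with a constant learning rate $0<\alpha\le1$ and without its optional momentum and line search. Let $\lambda_t>0$ be the damping, $\mu_t=b\lambda_t$, and $B_t$ the batch. The step $\Delta_t=w_{t+1}-w_t$ solves

$$\Big(\sum_{i\in B_t}q_i\nabla m_i\nabla m_i^\top+\mu_tI\Big)\Delta_t=\alpha\sum_{i\in B_t}r_i\nabla m_i.\tag{4.1}$$

With $s_i=\langle\nabla m_i,\Delta_t\rangle$, the ratio of actual to predicted decrease is

$$\rho_t=\frac1{P_t}\sum_{i\in B_t}\big[\ell(m_i(w_t))-\ell(m_i(w_{t+1}))\big],\qquad P_t=\sum_{i\in B_t}\big(r_is_i-\tfrac12q_is_i^2\big).$$

A step is *successful* if $\rho_t>3/4$, and then $\lambda_{t+1}=e^{-\gamma}\lambda_t$. Otherwise the damping is kept or increased. We allow any $\gamma>0$; in [1], $\gamma=-\log0.99\approx0.01005$. Throughout,

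$$C=\frac{\alpha b}{\gamma N}=\frac{\alpha}{\gamma k}.$$

**Lemma 4.1.** *We have $P_t\ge\frac12\sum_{i\in B_t}q_is_i^2+\mu_t\|\Delta_t\|^2$. If $|s_i|\le2/5$ on $B_t$, then*
$$\sum_{i\in B_t}[\ell(m_i)-\ell(m_i+s_i)]\ge\tfrac45P_t.$$
*For a linear model, such a step is successful.*

*Proof.* Multiplying (4.1) by $\Delta_t$ gives $\alpha\sum r_is_i=\sum q_is_i^2+\mu_t\|\Delta_t\|^2$, which proves the first claim. Since $|\ell'''|\le\ell''$, the third-order Taylor remainder of sample $i$ is at most $q_i|s_i|^3e^{|s_i|}/6\le q_is_i^2/10$. These remainders sum to at most $P_t/5$. In the linear case, separability gives $\Delta_t\ne0$, so $P_t>0$. ∎

For a linear model and $b=1$, the step is $\alpha h_ix_i$, where

$$h_i=\frac{r_i}{\mu+\|x_i\|^2q_i}=\frac{1}{\mu(1+e^{m_i})+\|x_i\|^2\sigma(m_i)}\le c_i(1+e^{-m_i}).\tag{4.2}$$

We next compare a batch step with a sum of such steps. Let $Z$ have rows $x_i^\top/\|x_i\|$, and let $Z_B$ be its restriction to a batch. Separability implies

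$$\nu:=\min\{\|Z^\top g\|:g\ge0,\ \|g\|=1\}>0.$$

**Lemma 4.2.** *Suppose $\|Z_BZ_B^\top-I\|\le\epsilon<1$ for every batch, and put*
$$\eta=\frac{\epsilon}{1-\epsilon}\,\frac{\|Z\|}{\nu}.$$
*The displacement over one step, or over one epoch, is $\alpha(\sum_ih_ix_i+z)$ with $\|z\|\le\eta\|\sum_ih_ix_i\|$. The sum runs over the samples used, and each $h_i$ is evaluated when sample $i$ is used.*

*Proof.* Let $X_B$ have rows $x_i^\top$, and let $Q=\operatorname{diag}(q_i)$. The Duncan-Guttman form [1] of (4.1) is

$$\Delta=\alpha X_B^\top\delta,\qquad(QX_BX_B^\top+\mu I)\delta=r.$$

Put $\tilde g_i=\|x_i\|\delta_i$, $g_i=\|x_i\|h_i$ and $E=\operatorname{diag}(\mu c_i/q_i)$. The system becomes $(Z_BZ_B^\top+E)\tilde g=(I+E)g$, that is,

$$(Z_BZ_B^\top+E)(\tilde g-g)=(I-Z_BZ_B^\top)g.$$

Hence $\|\tilde g-g\|\le\frac\epsilon{1-\epsilon}\|g\|$. This inequality survives concatenating disjoint batches and padding with zeros. Take $z=Z^\top(\tilde g-g)$ and use $\nu\|g\|\le\|Z^\top g\|$. ∎

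## 5 Convergence Analysis

### 5.1 Linear Models

**Assumption 5.1.** The hypothesis of Lemma 4.2 holds, with $\eta<1$.

For $b=1$ this holds on every separable dataset, with $\eta=0$. It also allows large batches in high dimension. For example, take independent uniformly distributed input directions, with $d$ a large constant multiple of $N$. Standard singular-value and restricted-isometry bounds [14] then give $\eta=O(\sqrt{b\log N/d})$ with high probability, for all batches at once.

Call a run *stable* if its margins are bounded below and all but finitely many of its steps are successful. Stability needs proof, because (4.2) allows exponentially long steps on misclassified samples.

**Lemma 5.2.** *Let Assumption 5.1 hold, and fix $w_0$ and $\bar C$. There are $\alpha_0,M>0$, depending only on the data, $b$, $\eta$, $w_0$ and $\bar C$, with the following property. If $\alpha\le\alpha_0$ and $C\le\bar C$, then for every $\lambda_0>0$ all steps are successful and all margins stay above $-M$.*

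*Proof.* By (4.2) and Lemmas 4.1 and 4.2, induction gives the following fact. Given a lower bound on the current margins, if $\alpha$ is small enough then the next $k$ steps have length $O(\alpha)$ and are successful, whatever the damping.

*A potential.* Define

$$W_\mu(w)=\frac1\mu\Big(\prod_i(1+\mu c_ie^{-m_i})-1\Big),\qquad\bar h_i=\frac1{\mu+\|x_i\|^2e^{m_i}},\qquad\bar G=\sum_i\bar h_ix_i.$$

As a polynomial in $\mu$, $W_\mu$ has nonnegative coefficients. It is therefore nondecreasing in $\mu$ and at least $\sum_ic_ie^{-m_i}$. Direct calculation gives

$$\nabla W_\mu=-(1+\mu W_\mu)\bar G,\qquad|h_i-\bar h_i|=h_i\bar h_ie^{m_i}\big|\|x_i\|^2\sigma(m_i)-\mu\big|\le c_i.$$

Let $K_0=\sum_i\|x_i\|^{-1}$. Since $\|\bar G\|\ge\nu\max_i\|x_i\|\bar h_i$, we can choose $H$ so that $\max_i\bar h_i\ge H$ implies

$$D:=\|\bar G\|\big((1-\eta)\|\bar G\|-2K_0\big)\ge1.$$

Put $\mu_*=1/(2H)$ and $\Lambda_0=(2^N-1)/\mu_*$. If $\mu\le\mu_*$ and $W_\mu\ge\Lambda_0$, then some $c_ie^{-m_i}\ge2H$. In that case $\bar h_i\ge H$, and so $D\ge1$.

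*The initial phase.* While $\mu_t>\mu_*$, equation (4.1) gives $\|\Delta_t\|\le\alpha bR/\mu_t$. For small $\alpha$ these steps are successful, so their total length is at most

$$\frac{\alpha bR}{\mu_*(1-e^{-\gamma})}\le\frac{R(b+N\bar C)}{\mu_*}.$$

At most $k$ further steps reach the start of an epoch with $\mu\le\mu_*$. There $W_\mu\le\Lambda_1$, for some $\Lambda_1\ge\Lambda_0$ independent of $\alpha$, $\gamma$ and $\lambda_0$.

*Later epochs.* Consider an epoch from $(w,\mu)$ to $(w^+,\mu^+)$ with $W_\mu(w)\le\Lambda_1+1$. Its margins are bounded below, so its steps are successful and have length $O(\alpha)$. We have $|\partial_m\bar h_i|\le\bar h_i\le c_ie^{-m_i}$ and $|\partial_\mu\bar h_i|=\bar h_i^2$. With $\bar G$ evaluated at $(w,\mu)$, it follows that

$$\Big\|\sum_ih_ix_i-\bar G\Big\|\le K_0+O(\alpha+\mu-\mu^+).$$

Lemma 4.2 and Taylor's theorem give

$$W_{\mu^+}(w^+)\le W_\mu(w^+)\le W_\mu(w)-\alpha(1+\mu W_\mu(w))D+O\big(\alpha^2+\alpha(\mu-\mu^+)\big).$$

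Thus $W$ grows by at most $O(\alpha)$ in any such epoch. If $W\ge\Lambda_0$ and $\alpha$ is small, it grows by at most $O(\alpha(\mu-\mu^+))$. The differences $\mu-\mu^+$ sum to at most $\mu_*$. By induction, $W\le\Lambda_1+O(\alpha)\le\Lambda_1+1$ at the start of every later epoch. ∎

**Theorem 5.3.** *Consider a linear model on separable data.*

*(a) If $\eta=0$, in particular if $b=1$, then every stable run satisfies*
$$w_t=\gamma t\,u_C+O(\sqrt t).$$

*(b) In the setting of Lemma 5.2, every run with $\alpha\le\alpha_0$ and $C\le\bar C$ is stable and satisfies*
$$\limsup_{t\to\infty}\frac{\|w_t/(\gamma t)-u_C\|^2}{\|u_C\|^2}\le\frac{\eta^2}{1-\eta^2}+K\alpha,$$
*where $K$ depends on the same quantities as $\alpha_0$.*

*Proof.* Let $-M$ bound the margins below, and put $\tau_t=-\log\mu_t$. Eventually $\tau_t$ is positive and grows by $\gamma$ at each step. The steps are bounded by (4.2) and Lemma 4.2. For $m_i\ge-M$,

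$$h_i=\frac{c_i(1+e^{-m_i})}{1+c_i\mu(e^{m_i}+2+e^{-m_i})}=c_i(e^{-m_i}+\pi_i)+O(\mu),\qquad\pi_i:=\frac1{1+c_ie^{m_i-\tau}}.\tag{5.1}$$

Let $(w^n,\tau^n)$ be the values at the start of epoch $n$. Note that $\gamma k\,u_C=\alpha v$.

(a) We claim that, uniformly over $m_i\ge-M$ and $\tau\ge0$,

$$(e^{-m_i}+\pi_i-\beta_i)(m_i-\tau\theta_i)\le O(1).\tag{5.2}$$

First, $e^{-m_i}(m_i-\tau\theta_i)\le m_ie^{-m_i}\le1$. For the remaining product $(\pi_i-\beta_i)(m_i-\tau\theta_i)$ we use (3.2).

- Suppose $m_i\ge\tau\theta_i$. The product is nonpositive if $\theta_i<1$. It is at most $\pi_i(m_i-\tau)\le1/c_i$ if $\theta_i\ge1$.
- Suppose $m_i<\tau\theta_i$. The product is nonpositive if $\theta_i>1$. It is at most $(1-\pi_i)(\tau-m_i)\le c_i$ if $0<\theta_i\le1$, and at most $\beta_iM$ if $\theta_i=0$.

This proves (5.2). Now put $\xi_n=w^n-\tau^nu_C$. For large $n$,

$$\xi_{n+1}-\xi_n=\alpha\sum_i(h_i-c_i\beta_i)x_i.$$

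The quantity $\langle x_i,\xi_n\rangle$ differs by $O(1)$ from the value of $m_i-\tau\theta_i$ when sample $i$ is used. That value is $O(t)$, so the $O(\mu)$ term in (5.1) contributes $O(1)$. By (5.2), $\|\xi_{n+1}\|^2\le\|\xi_n\|^2+O(1)$, which proves (a).

(b) In this part the constants in $O(\alpha)$ are uniform over the runs, while $o(1)$ refers to $n\to\infty$ along a fixed run. Define

$$F(w,\tau)=\sum_ic_i\big[e^{-m_i}+\log(1+e^{\tau-m_i}/c_i)\big].$$

Then $G:=-\nabla_wF=\sum_ic_i(e^{-m_i}+\pi_i)x_i$ and $\partial_\tau F=\sum_ic_i\pi_i$. Set

$$\Psi(w,\tau)=F(w,\tau)-\tau\sum_ic_i(1-\theta_i)_++\langle v,w-\tau u_C\rangle.$$

This function is bounded below along the run. Indeed, the logarithm in $F$ is at least $(\tau-m_i)_+-|\log c_i|$. By (3.2), the expression

$$(\tau-m_i)_+-\tau(1-\theta_i)_++\beta_i(m_i-\tau\theta_i)$$

is nonnegative if $\theta_i>0$, and at least $-(\beta_i-1)M$ if $\theta_i=0$.

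Since $\pi_i-(1-\theta_i)_+\le\pi_i\theta_i$ and $\theta_i\ge0$, we also have

$$\nabla_w\Psi=v-G,\qquad\partial_\tau\Psi\le\langle G-v,u_C\rangle.\tag{5.3}$$

Put $p_n=(w^{n+1}-w^n)/\alpha$, and let $K_1$ be a uniform bound on $\|p_n\|$. The second derivatives of $F$ are bounded where all $m_i\ge-M$. To control the variation in $\tau$, we distinguish two cases.

- If $C\ge1/(2RK_1)$, then $\tau$ moves by $\alpha/C=O(\alpha)$ per epoch.
- Otherwise $m_i(w_t)\le\tau_t/2+O(1)$, so $\pi_i\to1$. All second derivatives involving $\tau$ then tend to zero.

In both cases, (5.1), (5.3) and Lemma 4.2 give

$$\|p_n-G_n\|\le\eta\|G_n\|+O(\alpha)+o(1),$$
$$\frac{\Psi_{n+1}-\Psi_n}{\alpha}\le-\langle G_n-v,\,p_n-v\rangle+O(\alpha)+o(1).$$

For any vectors $G$ and $p$,

$$2\langle G-v,p-v\rangle=\|p-v\|^2+\|G-v\|^2-\|p-G\|^2,$$
$$\|G-v\|^2-\eta^2\|G\|^2\ge-\frac{\eta^2}{1-\eta^2}\|v\|^2.$$

We combine these four relations, sum over epochs and use the lower bound on $\Psi$. This yields

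$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\|p_j-v\|^2\le\frac{\eta^2}{1-\eta^2}\|v\|^2+O(\alpha).$$

Since $w^n/(\gamma kn)=\frac Cn\sum_{j<n}p_j+o(1)$, Jensen's inequality gives the claim once $\|v\|$ is uniformly bounded below. If some $\theta_i<1$, then $\beta_i\ge1$ and $\|v\|\ge\nu/R$. Otherwise $\|v\|=\|u_C\|/C\ge1/(R\bar C)$. ∎

For $b=1$, the small learning rate is needed only to keep the run stable.

**Corollary 5.4.** *Let $b=1$, and let $\alpha\le1$ be arbitrary. If the sampled point has nonnegative margin at all but finitely many steps, then $w_t=\gamma t\,u_C+O(\sqrt t)$. Moreover, $u_C$ is the hard-margin solution if and only if (3.3) has Lagrange multipliers $\hat\beta_i$ with $\max_i\hat\beta_i\|x_i\|^2\le C$.*

*Proof.* When $m_i\ge0$ we have $h_i\le2c_i$. We also have $\rho_t\ge1$, because $s_i>0$ and $\ell''$ decreases on $[0,\infty)$. Eventually the steps are bounded and each margin is nonnegative once per epoch, so the run is stable. The last claim follows by comparing (3.2) with the KKT conditions of (3.3). ∎

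### 5.2 Homogeneous Networks

As in [5], we start from a time at which the data have been fitted. The parameter $\kappa$ below is a lower bound on the normalized margin at that time.

**Theorem 5.5.** *Consider the model of Section 3.2. Let $0<\kappa\le1$ and $\alpha\le\kappa/3$. Assume one of the following.*

*(a) $b=N$ and $C>1$, and $A_0>0$ is arbitrary.*

*(b) $b$ is arbitrary, $C\ge K_*\kappa^{-3}$ for a suitable absolute constant $K_*$, and $A_0>0$ is small enough given the other parameters.*

*Then there is $T$ with the following property. Suppose that at some step $t_0$ the smallest margin $S$ satisfies*
$$S\ge T,\qquad S\ge\kappa R\|w_{t_0}\|^L/L,\qquad S^{2-2/L}\mathcal L_N(w_{t_0})\le A_0\lambda_{t_0}.\tag{5.4}$$
*Then all later steps are successful and $\mathcal L_N(w_t)=O(e^{-\gamma t})$. The norm of $w_t/(\gamma t)^{1/L}$ converges, and every limit point of this sequence is a KKT point of (3.3).*

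For any fixed damping, (5.4) holds at every large enough multiple of a separating parameter whose normalized margin is at least $\kappa$. Nothing is assumed about the trajectory after $t_0$.

*Proof.* Implied constants may depend on the model and on all fixed parameters, but not on $S$ or $t$. We choose $T$ last.

*Step 1: a criterion for success.* Suppose that all margins are positive, that $|s_i|\le2/5$, and that for some large number $\tau$,

$$\|w\|^L\asymp\tau,\qquad\sum_ie^{-m_i}=O(\mu\tau^{2/L-2}),\qquad\|\Delta\|=O(\tau^{1/L-1}).$$

Euler's identity shows that $\Delta\ne0$. Homogeneity gives $m_i(w+\Delta)=m_i+s_i+O(\tau^{1-2/L}\|\Delta\|^2)$. The last term changes the summed batch loss by $O(\mu\|\Delta\|^2/\tau)$. By Lemma 4.1, $\rho\ge4/5-O(1/\tau)$, so the step is successful.

*Step 2: the damping catches up.* Put $\varphi(x)=x^{2-2/L}e^{-x}$ and $\psi_t=\varphi(S)/\mu_t$. By (5.4), $\psi_{t_0}\le2kA_0$.

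On the ball of radius $S^{1/L-1}$ about $w_{t_0}$, the margins change by $O(1)$. There (4.1) gives $\|\Delta_t\|=O(\psi_tS^{1/L-1})$. Choose a small constant $\psi_*>0$. While $\psi_t<\psi_*$, Step 1 applies with $\tau=S$. Hence $\psi_t$ grows geometrically, and summing the steps shows that the iterates stay in the ball. At the first time $t_1\ge t_0$ with $\psi_{t_1}\ge\psi_*$, we have $\psi_{t_1}\le\max\{e^\gamma\psi_*,2kA_0\}$.

From now on, let $\tau_t$ be the large solution of $\varphi(\tau_t)=\mu_t$. Define

$$u=\frac{w}{\tau^{1/L}},\qquad j_i=\nabla m_i(u),\qquad p=\tau^{1-1/L}\Delta,\qquad v=\frac{\gamma u}{L},$$
$$a_i=e^{\tau-m_i(w)},\qquad A=\sum_ia_i.$$

Then

$$s_i=\langle j_i,p\rangle,\qquad\langle j_i,u\rangle/L=m_i(u)=1-(\log a_i)/\tau.\tag{5.5}$$

Let $U_0=(L/(\kappa R))^{1/L}$, $U=1.1^{1/L}U_0$ and $J=RU^{L-1}$, so that $JU/L=1.1/\kappa$. At time $t_1$,

$$\tau=S+O(1),\qquad\|u\|\le U_0+O(1/S),\qquad A\le K_2\psi_{t_1},$$

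where $K_2$ does not depend on $\psi_*$ or $A_0$.

*Step 3: one step in scaled variables.* Suppose that $\|u\|\le U$ and $A\le\bar A$, for a constant $\bar A$ chosen below. Then $\|j_i\|\le J$, and (5.5) keeps $u$ away from the origin. Since $r_i\le e^{-m_i}$ and $r_i,q_i=e^{-m_i}+O(e^{-2m_i})$, equation (4.1) gives

$$\|p\|\le\alpha J\sum_{i\in B}a_i,\qquad p=\sum_{i\in B}a_i(\alpha-s_i)j_i+O(Ae^{-\tau}).\tag{5.6}$$

Up to $O(e^{-\tau})$, the vector $p$ therefore minimizes $\sum_{i\in B}a_i(\alpha-\langle j_i,p\rangle)^2+\|p\|^2$. Comparing with the point $\alpha u/L$ and using (5.5), we get

$$\sum_{i\in B}a_i(\alpha-s_i)^2+\|p\|^2\le\alpha^2U^2/L^2+O(1/\tau).\tag{5.7}$$

Thus $|s_i|\le1.1\alpha/\kappa+O(1/\tau)\le2/5$, and the step is successful by Step 1. It follows that $\tau^+=\tau+\gamma+O(1/\tau)$ and

$$u^+=u+\frac{p-v}{\tau}+O(\tau^{-2}),\qquad a_i^+=a_i\exp\big(\gamma-s_i+O(1/\tau)\big).\tag{5.8}$$

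In each of the two cases we now show that the bounds on $u$ and $A$ persist and that $\|u_t\|$ converges. We also construct $\Gamma_t\ge0$ and bounded $\omega_{i,t}\ge0$ such that

$$\sum_t\frac{\Gamma_t}{\tau_t}<\infty,\qquad\Big\|v_t-\sum_i\omega_{i,t}j_{i,t}\Big\|\le O(\sqrt{\Gamma_t})+o(1),\qquad\omega_{i,t}\,(m_i(u_t)-1)\to0.\tag{5.9}$$

*Step 4: case (a).* Put $\delta=\alpha-\gamma\in(0,1/3)$ and $\zeta_i=s_i-\gamma\in[-1,1]$. By (5.8) and $e^{-\zeta}\le1-\zeta+\zeta^2$,

$$A^+-A\le\sum_ia_i(\zeta_i^2-\zeta_i)+O(1/\tau).\tag{5.10}$$

We have

$$\zeta^2-\zeta\le-\tfrac{2\delta}3+|\zeta-\delta|+(\zeta-\delta)^2\le-\tfrac\delta3+\tfrac2\delta(\zeta-\delta)^2.$$

Since $\delta-\zeta_i=\alpha-s_i$, inequality (5.7) gives $A^+\le(1-\delta/3)A+U^2/\delta$. The bound $A\le\bar A$ therefore persists if $\bar A\ge3U^2/\delta^2$. We take $\bar A$ large enough to bound $A_{t_1}$ as well.

By (5.5) and (5.6),

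$$\langle p,p-v\rangle=\sum_ia_i(\delta-\zeta_i)\zeta_i+O(1/\tau).$$

Adding $\delta$ times (5.10) cancels the terms linear in $\zeta_i$. We obtain

$$\langle v,p-v\rangle+\delta(A^+-A)\le-\Gamma+O(1/\tau),\qquad\Gamma:=\|p-v\|^2+(1-\delta)\sum_ia_i\zeta_i^2.$$

By (5.8), the function $V=\frac\gamma{2L}\|u\|^2+\delta A/\tau$ satisfies

$$V^+\le V-\Gamma/\tau+O(\tau^{-2}).$$

The errors sum to $O(1/S)$, so $\|u_t\|\le U_0+O(1/S)<U$ persists. Moreover, $V_t$ and $\|u_t\|$ converge, and $\sum_t\Gamma_t/\tau_t<\infty$. The rest of (5.9) holds with $\omega_i=\delta a_i$, by (5.5), (5.6) and the Cauchy-Schwarz inequality.

*Step 5: the bound on $A$ in case (b).* Let $c$ be a small absolute constant, and set $K_*=32/c$. Then $\gamma k\le\alpha c\kappa^3/32$. Consider an epoch during which $\|u\|\le U$ and which starts with $\chi:=J^2A\le c\kappa$.

By (5.6), (5.8) and induction through the epoch,

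$$J\sum_t\|p_t\|\le2\alpha\chi,$$

and each $\log a_i$ moves by at most $3c\kappa\le\log2$. In particular $|s_i|\le2\alpha c\kappa$. Each coefficient $a_i(\alpha-s_i)$ in (5.6) is thus nonnegative. It equals $\alpha$ times the initial value of $a_i$, up to a relative error of at most $10c\kappa$.

Let $g=\sum_ia_ij_i$ at the start of the epoch. By (5.5), $\|g\|\ge\langle g,u\rangle/U\ge\kappa JA/2$. The vectors $j_i$ move by $O(1/\tau)$ during the epoch. For small $c$, the sum $\bar p=\sum_tp_t$ therefore satisfies $\|\bar p-\alpha g\|\le\alpha\|g\|/2$. At the end of the epoch,

$$A^+\le e^{2\gamma k}\big(A-\langle g,\bar p\rangle+\chi\|\bar p\|^2\big)\le e^{2\gamma k}\big(A-\tfrac\alpha4\|g\|^2\big).$$

Hence $\chi^+\le e^{2\gamma k}\chi(1-\alpha\kappa^2\chi/16)$. This expression increases in $\chi\in[0,c\kappa]$, and it is at most $c\kappa$ at the right endpoint.

Choose $\psi_*$ and $A_0$ so that $J^2A_{t_1}\le c\kappa/2$. The first, possibly incomplete, epoch at most doubles $A$. Thus $A\le\bar A:=2c\kappa/J^2$ for as long as $\|u\|\le U$.

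*Step 6: the bound on $u$ in case (b).* Fix $t$ with $\|u_t\|\le(U_0+U)/2$. Put $\tau=\tau_t$, $n=\lfloor\sqrt\tau\rfloor$ and $y_l=\tau(u_{t+l}-u_t)$ for $0\le l\le n$. By (5.8), $\|u\|\le U$ throughout this window, and

$$\|y_l\|=O(l),\qquad y_{l+1}-y_l=p_{t+l}-v_t+O(1/n).$$

Taylor's theorem and (5.5) give

$$\langle j_{i,t+l},y_l\rangle=\tau\big(m_i(u_{t+l})-m_i(u_t)\big)+O(1)\le|\log a_{i,t+l}|+O(1).$$

The coefficients in (5.6) lie in $[0,a_i]$, so $\langle p_{t+l},y_l\rangle\le O(1)$. Hence $\|y_{l+1}\|^2\le\|y_l\|^2-2\langle v_t,y_l\rangle+O(1)$. Summing gives

$$2\sum_{l=1}^{n-1}\langle v_t,y_l\rangle\le O(n)-\|y_n\|^2.$$

Put $\Gamma=\|y_n/n\|^2$. Since $2\sum_{l<n}l=n(n-1)$, some $1\le l<n$ satisfies $\langle v_t,y_l\rangle\le l\,(O(1/n)-\Gamma)$. For this $l$,

$$\frac\gamma{2L}\big(\|u_{t+l}\|^2-\|u_t\|^2\big)\le\frac l\tau\big(O(\tau^{-1/2})-\Gamma\big).$$

Assign this $\Gamma$ to the times $t,\dots,t+l-1$, and restart from $t+l$. When we begin at $t_1$, the errors sum to $O(\sum_t\tau_t^{-3/2})=O(S^{-1/2})$. So the construction continues forever, $\|u_t\|$ converges, and $\sum_t\Gamma_t/\tau_t<\infty$.

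Finally, $y_n/n=\frac1n\sum_{l<n}p_{t+l}-v_t+O(1/n)$, and $u$ moves by $O(\tau^{-1/2})$ in the window. The rest of (5.9) thus holds when $\omega_i$ is the window average of the coefficient of $j_i$ in (5.6).

*Step 7: the KKT conditions.* We have $\tau_t\sim\gamma t$ and $\mathcal L_N\le\bar Ae^{-\tau}=O(\mu_t)$. Let $\bar u$ be a limit point of $u_t$. It is feasible by (5.5).

The steps of $u_t$ are $O(1/\tau_t)$, and $\sum_t1/\tau_t=\infty$. Hence the sum of $1/\tau_t$ over the times spent in any ball about $\bar u$ diverges. By (5.9), some subsequence has $u_t\to\bar u$ and $\Gamma_t\to0$. Along a further subsequence the $\omega_{i,t}$ converge, and the limit of (5.9) is the KKT system. ∎

**Remark 5.6.** Theorem 5.5 also holds for the multi-class cross-entropy. Let $i$ range over pairs of a sample and a wrong class, and put $\Sigma=\sum_ie^{-m_i}$. The wrong-class probabilities are at most $e^{-m_i}$. The first three derivatives of the summed batch loss in the margins agree with those of $\sum_{i\in B}e^{-m_i}$ up to $O(\Sigma^2)$. So (5.6) is unchanged, and Step 1 acquires an extra error $O(\Sigma^2\|s\|^2)=O(\Sigma P_t)$, which is negligible. The rest of the proof is the same.

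## 6 Examples

**The max-margin direction is lost.** Let $b=1$ and $N\ge3$. Take $N-1$ copies of a unit vector $x$ and one unit vector $x'$, with $\langle x,x'\rangle=2\kappa^2-1$ and $0<\kappa<1$. The maximum margin is $\kappa$, and (3.3) is solved by $\hat u=(x+x')/(2\kappa^2)$. Write $u_C=ax+a'x'$.

Let $C<1/(2\kappa^2)$, and suppose that $u_C=\theta\hat u$ with $\theta>0$. By (3.2), $\theta/(2\kappa^2)=a'\le C$, so $\theta<1$. But then $a=(N-1)C$ and $a'=C$, which contradicts $a=a'$. By Corollary 5.4, no run converges to the max-margin direction. In particular, the exponent $3$ in Theorem 5.5(b) cannot be lowered below $2$.

**Separable data are never fitted for good.** In the same family take $\langle x,x'\rangle=-3/5$, so that the maximum margin is $1/\sqrt5$. Let $N=250$ and $e^{-\gamma}=0.99$. Then $C<0.4$ for every $\alpha\le1$.

Suppose that a run misclassifies its sampled point only finitely often. Corollary 5.4 applies, and the eventual bound $h_i\le2$ gives $a'\le2C$. The constraint $\langle x',u_C\rangle\ge0$ gives $a\le5a'/3$, so

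$$\langle x,u_C\rangle=a-\tfrac35a'\le\tfrac{32}{15}C<1.$$

Now (3.2) forces $a\ge249C$, which contradicts $a\le10C/3$. Hence EGN makes infinitely many mistakes for every $\alpha\le1$, every initialization and every ordering. SGD with a small constant learning rate drives the loss to zero on the same data [4].

**The threshold $C=1$ is sharp.** Let $b=N=2$, $x_1=(1,0)$ and $x_2=(2,1)$, with $\alpha<\gamma$ and $\alpha\le1/3$. The step is

$$\Delta=\alpha X^\top(XX^\top+\mu Q^{-1})^{-1}Q^{-1}r,$$

where $r_i/q_i=1+e^{-m_i}$ and $\mu/q_i=\mu e^{m_i}(1+e^{-m_i})^2$. As all $e^{-m_i}$ and $\mu e^{m_i}$ tend to zero, $\Delta\to\alpha(1,-1)$ and $s_i\to\alpha$. So there is $c>0$ such that, when these quantities are at most $c$,

$$\alpha/2\le s_i\le\min\{2/5,\ (\alpha+\gamma)/2\}.$$

The step is then successful and these quantities decrease geometrically. Therefore $w_t/(\alpha t)\to(1,-1)$, the least-squares interpolant that [7] found for the undamped flow. The only KKT point of (3.3) is $(1,0)$.

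This happens from $w=S(1,-1)$ and $\mu=ce^{-S}$ for every large $S$. These initial conditions satisfy (5.4) with $\kappa=1/\sqrt{10}$ and $A_0=2/c$. Thus Theorem 5.5(a) fails for every $C<1$.

### 6.1 Limitations

**Learning rate.** The constant $\alpha_0$ in Lemma 5.2 may be small. Every value of $C$ is covered by reducing $\alpha$ and $\gamma$ together. At fixed $\gamma$ and larger $\alpha$, we have only the conditional statements of Theorem 5.3(a) and Corollary 5.4.

**Open regimes.** We do not identify the limit at small $C$ for strongly correlated batches or for nonlinear networks. We also leave open the case $C=1$ of Theorem 5.5(a), and the best exponent in Theorem 5.5(b).

**Scope.** Theorem 5.5 excludes ReLU activations, and it describes limit points without proving that there is only one. All results assume exact arithmetic and no floor on the damping. They do not contradict the convergence theorem of [1], which uses fixed damping and decreasing learning rates.

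## 7 Conclusion

The adaptive damping rule of EGN changes which classifier is learned. In the linear regimes studied here, the rescaled iterates minimize a weighted mean hinge loss with ridge coefficient $\gamma/(\alpha b)$, subject to nonnegative margins. This holds exactly for $b=1$ and approximately for weakly correlated batches. The ridge coefficient does not vanish as the dataset grows. Margin maximization is recovered, also for deep homogeneous networks, when the decay of the damping per epoch is small relative to the learning rate.
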